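# Sketching Beats the Full Matrix in Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sketched variants of ADAGRAD are designed to approximate the full-matrix method ADA-FULL, and their analyses charge extra regret for the sketch. We prove that the sketch can instead reduce the regret by a polynomial factor. The setting is noiseless online regression with the absolute loss and $d$-dimensional Gaussian features whose covariance has condition number $\kappa$. For fixed $d$, ADA-FULL suffers regret $\Omega(\sqrt\kappa)$ under every step-size schedule, and so do the compensated sketches that hold the best known regret bounds. In contrast, for every ill-conditioned covariance, the uncompensated method ADA-FD attains $\tilde O(\kappa^{1/3})$ with a suitable sketching size and schedule. For a spiked covariance it attains $\tilde O(d)$, which is optimal among all learners up to logarithms. For eigenvalues $j^{-\alpha}$, the fast variant ADA-FFD improves polynomially on the best tuning of ADA-FULL if and only if $\alpha>2$.

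**Index Terms**—Online learning, frequent directions, adaptive subgradient methods, lower bounds

## 1 Introduction

Adaptive subgradient methods (ADAGRAD) precondition each gradient with a matrix built from earlier gradients [1], [2]. The full-matrix version, ADA-FULL, needs $O(d^2)$ space, which has prompted a series of cheaper approximations [3], [4], [6], [7]. Wan and Zhang [4] obtained two of them, ADA-FD and ADA-FFD, from the frequent directions (FD) sketch [5]. Feinberg *et al.* [6] showed that the regret bound of ADA-FD can be $\Omega(T^{3/4})$, and proposed to add back the mass that FD discards. The best current guarantees, due to Yang *et al.* [7], also use this compensation.

All of this work takes ADA-FULL as the ideal and bounds what is lost by sketching. One experiment in [4] does not fit that picture. On noiseless regression with power-law features, ADA-FD and ADA-FFD did slightly better than ADA-FULL, and the advantage disappeared when the sketch became exact. A comparison of upper bounds cannot decide whether such an effect is an accident of tuning.

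In this paper, we show that the advantage of sketching can be arbitrarily large, and that no step-size schedule removes it. We prove lower bounds on the actual regret of ADA-FULL and of the compensated methods, and smaller upper bounds for ADA-FD and ADA-FFD. Table 1 lists the consequences. To our knowledge, these are the first results in which a sketched ADAGRAD provably outperforms the exact method.

**TABLE 1.** Worst-case expected regret for $T\ge\sqrt\kappa$

| Spectrum | ADA-FULL, any tuning | Uncompensated sketch |
|---|---|---|
| $k\le d^{1/3}$ spikes over a flat tail | $\Omega(\sqrt{\kappa/k})$ | $\tilde O(d)$ |
| arbitrary, $d$ fixed | $\Omega(\kappa^{1/2})$ | $\tilde O(\kappa^{1/3})$ |
| $j^{-\alpha}$ with $\alpha>2$ | $\Omega(d^{\alpha/2})$ | $\tilde O(d^{3\alpha^2/(7\alpha-2)})$ |

## 2 Related Work

We recall the algorithms to be compared and the ideas on which we draw.

### 2.1 ADAGRAD

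Let $g_t$ be a subgradient of the loss $f_t$ at the decision $\beta_t$, let $G_t=\sum_{s\le t}g_sg_s^\top$, and let $\beta_1=0$. The mirror descent and dual averaging updates are

$$\beta_{t+1}=\beta_t-\eta_tH_t^{-1}g_t, \tag{1}$$

$$\beta_{t+1}=-\eta_tH_t^{-1}\bar g_t,\qquad \bar g_t=\textstyle\sum_{s\le t}g_s. \tag{2}$$

For a parameter $\delta>0$, ADA-FULL takes $H_t=\delta I+G_t^{1/2}$, and ADA-DIAG takes $H_t=\delta I+\mathrm{diag}(G_t)^{1/2}$. Cutkosky [8] discusses the weakness of the usual $\mathrm{tr}(G_T^{1/2})$ guarantee and obtains better full-matrix bounds with other algorithms.

### 2.2 Matrix Sketching and Frequent Directions

Starting from $A_0=0$, a sketch of size $\tau$ evolves as

$$B_t=A_{t-1}+g_tg_t^\top,\qquad A_t=(B_t-\sigma_tI)_+,\qquad \Delta_t=\textstyle\sum_{s\le t}\sigma_s,$$

where $(\cdot)_+$ sets negative eigenvalues to zero. Write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue. We use the following names for Algorithms 2 and 4 of [4], both of which follow (1).

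- **ADA-FD:** $\sigma_t=\lambda_\tau(B_t)$ and $H_t=\delta I+A_t^{1/2}$.
- **ADA-FFD:** $\sigma_t=\lambda_\tau(B_t)$ if $B_t$ has rank $2\tau$, $\sigma_t=0$ otherwise, and $H_t=\delta I+B_t^{1/2}$.

Both need $O(\tau d)$ space. The *compensated* matrix is

$$H_t=\delta I+(A_t+\Delta_tI)^{1/2}. \tag{3}$$

Apart from the ridge $\delta$, using it in (1) gives Sketchy AdaGrad [6], and using it in (2) gives FTSL [7].

Damping a leading eigenspace so that the other directions can take longer steps is an established idea. It appears in sketched Newton methods [9], sketched conditioning [10] and EigenPro [11]. We show that ADA-FD and ADA-FFD do this implicitly, to an extent that ADA-FULL cannot match.

## 3 Separating the Sketches from ADA-FULL

We first describe the problem, then state the lower and upper bounds, and finally discuss their scope.

### 3.1 Problem Setting

The features $x_t\sim\mathcal N(0,\Sigma)$ are independent. The covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, orthonormal eigenvectors $u_i$, and condition number $\kappa=\lambda_1/\lambda_d$. The losses are $f_t(\beta)=|x_t^\top(\beta-\beta_*)|$.

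Put $e_t=\beta_t-\beta_*$ and $g_t=\mathrm{sign}(x_t^\top e_t)x_t$, with $\mathrm{sign}(0)=1$. Then $G_t$, $A_t$ and $H_t$ depend only on the features. With $\|v\|_M^2=v^\top Mv$, the regret $R(T)=\sum_{t\le T}f_t(\beta_t)$ satisfies

$$\mathbb E R(T)=\sqrt{2/\pi}\,\sum_{t\le T}\mathbb E\|e_t\|_\Sigma .$$

Let $\mathcal R(T)$ be the supremum of $\mathbb ER(T)$ over $\|\beta_*\|_\Sigma\le1$, that is, over labels of variance at most one. We write $\ell=\log(3dT\kappa)$, and $\tilde O$ hides powers of $\ell$. The letters $c,C$ denote positive constants that may change between lines.

Every learner satisfies

$$\mathcal R(T)\ge c\min\{T,d\}. \tag{4}$$

To see this, draw $\Sigma^{1/2}\beta_*$ uniformly from the unit sphere. Given the past, its component orthogonal to all $\Sigma^{-1/2}x_s$, $s<t$, is symmetrically distributed. For $t\le d/2+1$, that component has expected norm at least $1/2$.

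A *schedule* is any deterministic sequence $\eta_t\ge0$. Our upper bounds use a warm-up of $n$ rounds followed by geometric decay:

$$\eta_t=\eta r_t\ \text{ for }n<t\le2n,\qquad \eta_t=0\ \text{ otherwise},\qquad r_t=(1+1/\nu)^{-(t-n-1)/2}. \tag{5}$$

Their parameters $\tau,\delta,\eta,\nu,n$ depend only on $T$ and the eigenvalues. Our lower bounds allow the parameters to depend on $\Sigma$ and $\beta_*$ as well.

### 3.2 Limits of ADA-FULL and of Compensation

**Theorem 1.** *For every $\Sigma$, $\beta_*$, $\delta$ and schedule, ADA-FULL with update (1) satisfies*

$$\mathbb ER(T)\ge c\,\|\beta_*\|_2\min\Big\{T\sqrt{\lambda_d},\ \frac{\lambda_1}{\sqrt{\mathrm{tr}\,\Sigma}}\Big\}.$$

*In particular, $\mathcal R(T)\ge c\min\{T,\sqrt{\kappa\lambda_1/\mathrm{tr}\,\Sigma}\}$.*

**Theorem 2.** *For every $\Sigma$, $\tau$, $\delta$ and schedule, $\mathcal R(T)\ge c\min\{T,\sqrt\kappa/d\}$ holds for*

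- *update (1) with the compensated matrix (3) or the matrix of ADA-DIAG;*
- *update (2) with the compensated matrix (3) or the matrix of ADA-FULL.*

### 3.3 Theoretical Guarantees of ADA-FD

Let $\bar\lambda_k=\sum_{i>k}\lambda_i$.

**Theorem 3.** *Suppose that $1\le k<d$ and $\bar\lambda_k\le\lambda_k/8$. With $\tau=k+1$, a suitable $\delta$ and a schedule (5), ADA-FD ensures*

$$\mathcal R(T)=\tilde O\Big(k^2\sum_{i\le k}\sqrt{\frac{\lambda_i}{\lambda_k}}+\sum_{i>k}\frac{\lambda_i}{\lambda_d}\Big).$$

The ratio $\lambda_k/\lambda_{k+1}$ enters only through logarithms, which gives the first row of Table 1.

**Corollary 1.** *If moreover $\lambda_1=O(\lambda_k)$, $\lambda_{k+1}=O(\lambda_d)$ and $k\le d^{1/3}$, then ADA-FD has $\mathcal R(T)=\tilde O(d)$ in $O(kd)$ space. This matches (4) up to logarithms.*

In a fixed dimension, no assumption on the shape of the spectrum is needed.

**Corollary 2.** *For every $\Sigma$ with $\kappa>(d9^d)^{3/2}$, ADA-FD with some $\tau\le d$ has $\mathcal R(T)=\tilde O(d9^d\kappa^{1/3})$.*

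*Proof.* Scale so that $\lambda_1=1$. Start from the largest $k$ with $\lambda_k\ge\kappa^{-2/3}$, for which $k<d$ and $\bar\lambda_k\le d\kappa^{-2/3}$. Decrease $k$ until $\bar\lambda_k\le\lambda_k/8$. Each decrement multiplies $\bar\lambda_k$ by at most $9$, so $\bar\lambda_k\le d9^d\kappa^{-2/3}<1$ throughout. Hence the process stops at some $k\ge1$, and Theorem 3 applies. □

### 3.4 Theoretical Guarantees of ADA-FFD

Power laws have no gap at large indices, so they need a different argument.

**Theorem 4.** *Suppose that $2\tau\le d$ and $\bar\lambda_{\lfloor\tau/2\rfloor}\le\Gamma\tau\lambda_{2\tau}$ for a constant $\Gamma\ge1$. With a suitable $\delta$ and a schedule (5), ADA-FFD ensures*

$$\mathcal R(T)=\tilde O\Big(\frac{\mathrm{tr}\,\Sigma^{1/2}}{\sqrt{\lambda_{2\tau}}}+\tau\Big(\frac{\lambda_{2\tau}}{\lambda_d}\Big)^3\Big),$$

*where the hidden constant depends on $\Gamma$. For every $\Sigma$, ADA-FULL can be tuned to ensure $\mathcal R(T)=\tilde O(\mathrm{tr}\,\Sigma^{1/2}/\sqrt{\lambda_d})$.*

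**Corollary 3.** *Fix $\alpha>0$, let $\lambda_j=j^{-\alpha}$, and let $T\ge d^{\max\{1,\alpha/2\}}$ be polynomial in $d$.*

- *If $\alpha\le2$, ADA-FULL attains $\tilde O(d)$, and no learner is polynomially better.*
- *If $\alpha>2$, the best regret of ADA-FULL with update (1) is $\tilde\Theta(d^{\alpha/2})$, whereas ADA-FFD attains $\tilde O(d^{3\alpha^2/(7\alpha-2)})$.*

*Proof.* Combine (4) with Theorems 1 and 4. For $\alpha>2$, the constant $\Gamma$ depends only on $\alpha$, and the bound for ADA-FFD is $\tilde O(\tau^{\alpha/2}+\tau(d/\tau)^{3\alpha})$. Take $\tau\asymp d^{6\alpha/(7\alpha-2)}$. □

For $\alpha>2$, the two exponents differ by $\alpha(\alpha-2)/(14\alpha-4)>0$. The separation also holds for typical targets. If $\Sigma^{1/2}\beta_*$ is uniform on the unit sphere, then $\|\beta_*\|_2=\Omega(d^{\alpha/2})$ with probability $1-e^{-\Omega(d)}$, and Theorem 1 applies.

### 3.5 Discussions

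The intuition is as follows. ADA-FULL whitens the gradients, so it moves no faster along weak directions than along $u_1$. Reaching a distant target therefore forces a long and costly path along $u_1$. Compensation keeps $H_t^2\succeq G_t$ and inherits the obstacle. The uncompensated sketch forgets the weak directions. They are governed by $\delta$, while the strong directions are damped by the growing sketch, so the two groups can be given separate speeds.

We note three limitations. First, the upper bounds use the schedule (5), whereas [4] uses a constant step size. The experiment in [4] also has uncentered features and lies at the boundary $\alpha=2$, so our theorems do not reproduce it. Second, we do not know whether the exponents of the sketched methods in Corollaries 2 and 3 are optimal. Third, Theorems 1 and 2 concern ADAGRAD, and do not restrict Newton-type methods or least squares.

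## 4 Theoretical Analysis

By rescaling, we assume $\lambda_1=1$. A quantity indexed by $t$ is *predictable* if it is determined by $x_1,\dots,x_{t-1}$. "With high probability" (w.h.p.) means with probability $1-O(e^{-8\ell})$. Unmarked norms are Euclidean or operator norms. We freely use the operator monotonicity of $M\mapsto M^{1/2}$ and $M\mapsto-M^{-1}$.

### 4.1 Supporting Results

**Lemma 1 (Ghashami *et al.* [5]; see also [4]).** *Both sketches satisfy $0\preceq G_t-A_t\preceq\Delta_tI$, and $\Delta_t\le\sum_{i>k}\lambda_i(G_t)/(\tau-k)$ for all $k<\tau$.*

**Lemma 2 (Gaussian concentration, see [12]).** *Let $t_0=\lceil C_0d\ell\rceil$ for a large constant $C_0$. W.h.p., for all $0\le s<t\le3T$ with $t-s\ge t_0$,*

$$\Big\|\frac{\Sigma^{-1/2}(G_t-G_s)\Sigma^{-1/2}}{t-s}-I\Big\|\le C\sqrt{\frac{d\ell}{t-s}}\le\frac12 .$$

*For any predictable $\Omega_t\succeq0$, w.h.p. $x_t^\top\Omega_tx_t\le C\ell\,\mathrm{tr}(\Sigma\Omega_t)$ for all $t\le3T$.*

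In the upper bounds we work on these events, for a fixed number of sequences $\Omega_t$. The next identity is the classical solution of a Sylvester equation [13].

**Lemma 3.** *For $M,N\succeq0$,*

$$M^{1/2}-N^{1/2}=\int_0^\infty e^{-sM^{1/2}}(M-N)e^{-sN^{1/2}}\,ds .$$

*For $0<a\le a'$, the function $\phi(s)=\max_{a\le\mu\le a'}\mu e^{-s\mu}$ satisfies $\int_0^\infty\phi\le2+\log(a'/a)$.*

*Proof.* The integrand is minus the derivative of $e^{-sM^{1/2}}(M^{1/2}-N^{1/2})e^{-sN^{1/2}}$, which tends to zero. For the second claim, bound $\phi$ by $a'$, $1/s$ and $ae^{-sa}$ on the three intervals separated by $1/a'$ and $1/a$. □

The following lemma turns a drift inequality into a regret bound. It combines geometric step decay for sharp problems [14], [15] with a standard excursion argument [16]. If $n\ge T$, the iterate stays at zero and the regret is at most $n$, so we always assume $n<T$.

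**Lemma 4.** *Fix a constant $a\in(0,1]$. Let $q,b>0$ satisfy $qb\ge1$, $n\ge C\ell^2qb$ and $\delta\ge cq\lambda_d/\ell^2$, where $C$ is large in terms of $a$. There are $\eta\ge q/n$ and $\nu$, depending only on $a,q,b,\ell$, with the following property.*

*Run (1) with $H_t\succeq\delta I$, schedule (5) and $\|\beta_*\|_\Sigma\le1$. Let $V_t\ge0$ and $w_t\in\mathbb R^d$ be predictable, and put $m_t=\mathbb E[w_t^\top g_t\mid x_1,\dots,x_{t-1}]$. Suppose that w.h.p.:*

*(A) for $n<t\le2n+1$,*
$$V_t\le q\|e_t\|_\Sigma^2,\qquad m_t\ge a\|e_t\|_\Sigma,\qquad\|w_t\|_\Sigma^2\le bV_t;$$

*(B) for $n<t\le2n$ with $V_t\le4qr_t^2$,*
$$V_{t+1}\le V_t-2\eta_tw_t^\top g_t+\eta_tm_t+\eta_t^2b.$$

*Then $\mathbb ER(T)=O(n)$.*

*Proof.* The variable $m_j-w_j^\top g_j$ is conditionally sub-Gaussian with variance proxy $O(\|w_j\|_\Sigma^2)$. So for fixed $\gamma>0$, w.h.p., for all $n<s\le t\le2n$,

$$\sum_{j=s}^t\frac{m_j-w_j^\top g_j}{r_j}\le C_1\gamma\sum_{j=s}^t\frac{\|w_j\|_\Sigma^2}{r_j^2}+\frac{C_1\ell}\gamma .$$

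Take $\gamma=4C_1\eta\ell/q$ and $U_t=V_t/r_t^2$. If $U_s,\dots,U_t\le4q$, then dividing (B) by $r_{j+1}^2$ and summing gives

$$U_{t+1}\le U_s+q+\sum_{j=s}^t\Big(\frac{4q}\nu+C_2\ell\eta^2b-\frac{\eta m_j}{r_j}\Big),$$

where $C_2\ge1$ is absolute. With $\eta=a/(2C_2\ell b)$ and $\nu=8q/(a\eta)$, this becomes

$$U_{t+1}\le U_s+q+\eta\sum_{j=s}^t(a-m_j/r_j). \tag{6}$$

These choices satisfy $a\eta\le q$, $n\ge8\nu\ell$ and $\eta\ge q/n$.

We have $U_{n+1}\le q$. Suppose that $U_{t+1}$ is the first value above $4q$, and let $s\le t$ be the last index with $U_s\le q$. By (A), $m_j\ge ar_j$ for $s<j\le t$. Then (6) gives $U_{t+1}\le3q$, a contradiction. Hence $U_t\le4q$ throughout.

Now (6) over the whole window yields $\sum_{n<t\le2n}\|e_t\|_\Sigma\le\nu+n$. Also,

$$a\|e_{2n+1}\|_\Sigma\le m_{2n+1}\le\|w_{2n+1}\|_\Sigma\le2\sqrt{qb}\,r_{2n+1}\le a/T.$$

The iterate does not move afterwards, so $\sum_{t\le T}\|e_t\|_\Sigma\le3n+1$ w.h.p.

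Finally, $\eta/\delta\le C\ell\kappa$ implies $\|e_t\|_\Sigma\le1+C\ell\kappa\sum_{s<t}\|x_s\|$ on every outcome. By Cauchy–Schwarz, the failure event contributes $O(1)$. □

The last lemma is the key to Theorem 4. In weak directions, the sketch of $n$ samples holds only about $\sqrt{dn}$ samples' worth of mass. Here and in Section 4.5, constants may depend on $\Gamma$.

**Lemma 5.** *Under the assumptions of Theorem 4, let $\rho=\lambda_{2\tau}$, $\mathcal L=\mathrm{span}\{u_i:\lambda_i\le\rho/16\}$ and $Cd\ell^2\le n<T$. W.h.p.,*

$$e^\top A_te\le C\ell\sqrt{dn}\,\|e\|_\Sigma^2\qquad\text{for all }e\in\mathcal L,\ n\le t\le2n.$$

*Proof.* By Lemmas 1 and 2, $\Delta_t\le4\Gamma t\rho\le h:=8\Gamma n\rho$ for $t_0\le t\le2n$. Define

$$F(A)=A^2(A+hI)^{-1},\qquad P(A)=A(A+hI)^{-1},$$

so that $A=F(A)+hP(A)$. Write $F_t=F(A_t)$, $P_t=P(A_t)$ and $\bar P_t=\sum_{s=t_0}^tP_s$. Below, $e$ ranges over $\mathcal L$ with $\|e\|_\Sigma=1$. Set

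$$\Phi=\max_{t_0\le t\le2n}\max_e e^\top F_te,\qquad\Psi=\max_e e^\top\bar P_{2n}e.$$

Since $A_t+hI\succeq G_t\succeq t\Sigma/2$ and $F_t\preceq G_t\preceq2t\Sigma$,

$$\|P_te\|_\Sigma^2\le(2/t)\,e^\top F_te\le4 . \tag{7}$$

*Insertion.* For $s>t_0$, put $a_s=x_s^\top e$, $b_s=x_s^\top P_{s-1}e$ and $\omega_s=x_s^\top(A_{s-1}+hI)^{-1}x_s$. Lemma 2 gives $\omega_s\le Cd\ell/s\le1/2$. Since $F(A)=A-hI+h^2(A+hI)^{-1}$, the Sherman–Morrison formula yields

$$e^\top(F(B_s)-F_{s-1})e=a_s^2-\frac{(a_s-b_s)^2}{1+\omega_s}\le2a_sb_s+2\omega_sa_s^2 .$$

Summing over dyadic blocks gives $\sum_s\omega_sa_s^2\le Cd\ell^2$. Next, write

$$\sum_{t_0<s\le t}a_sb_s=(\Sigma e)^\top\bar P_{t-1}e+M_t(e).$$

The first term is at most $\rho\Psi/16$, because $\Sigma e\in\mathcal L$ and $\|\Sigma e\|_\Sigma\le\rho/16$.

The second term is a martingale whose increments are sub-exponential with scale $O(\|P_{s-1}e\|_\Sigma)$. Stop it if this norm ever exceeds $2$, which by (7) does not happen on our event. For fixed $e$ and $0<\gamma\le c$, with probability $1-2e^{-Cd\ell}$,

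$$|M_t(e)|\le C\gamma\sum_{t_0<s\le t}\|P_{s-1}e\|_\Sigma^2+Cd\ell/\gamma\quad\text{for all }t.$$

By (7), the sum is at most $C\ell\Phi$. Since $M_t$ is a quadratic form in $e$, its supremum is at most twice its maximum modulus on a $1/4$-net of size $9^d$. A union bound with $\gamma=c/\ell$ gives $2|M_t(e)|\le\Phi/4+Cd\ell^2$ for all $e$ and $t$.

*Shrinkage.* As scalar functions, $F$ is convex and $F'\ge P$, while $P(0)=0$. Therefore $F(B_s)-F_s\succeq\sigma_sP_s$.

Fix $s'$ with $2t_0\le s'\le2n$, and consider the window $s'-t_0<s\le s'$. The matrix $A_{s'}$ has rank below $2\tau$ and dominates $G_{s'}-G_{s'-t_0}-(\sum_s\sigma_s)I$. Hence $\sum_s\sigma_s\ge t_0\rho/2$ over the window.

For $s$ in the window, $A_{s'}\preceq A_s+2t_0\Sigma$. The map $P$ is operator monotone, and for $E\succeq0$,

$$P(A+E)\preceq P(A)+h^{-1}(I-P(A))E(I-P(A)).$$

With (7), this gives $e^\top P_{s'}e\le e^\top P_se+18t_0/h$. Consequently,

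$$\sum_{s'-t_0<s\le s'}\sigma_s\,e^\top P_se\ge\frac{t_0\rho}2\Big(e^\top P_{s'}e-\frac{18t_0}h\Big).$$

Sum over $2t_0\le s'\le t$, noting that each $s$ lies in at most $t_0$ windows. Since $\rho\,e^\top P_{s'}e\le1$ for $t_0\le s'<2t_0$, we obtain

$$\sum_{t_0<s\le t}\sigma_s\,e^\top P_se\ge\frac\rho2\,e^\top\bar P_te-Ct_0 .$$

*Combining the two.* Telescoping from $e^\top F_{t_0}e\le2t_0$ gives

$$e^\top F_te+\frac\rho2\,e^\top\bar P_te\le Cd\ell^2+\frac\Phi4+\frac{\rho\Psi}8 .$$

Thus $\max\{\Phi,\rho\Psi/2\}\le Cd\ell^2$, and $\sum_{s=t_0}^{2n}e^\top A_se\le2n\Phi+h\Psi\le Cnd\ell^2$.

Let $j=\lceil\ell\sqrt{dn}\rceil$, which lies in $[t_0,n-t_0]$. For $t-j<s\le t$ we have $A_t\preceq A_s+2j\Sigma$. Averaging over these $s$ gives $e^\top A_te\le Cnd\ell^2/j+2j$, as claimed. □

### 4.2 Proof of Theorem 1

Let $y_t=H_t^{-1}x_t$ and $u=\beta_*/\|\beta_*\|$. We first show that if

$$\mathbb E\|y_t\|_\Sigma\ge L\,\mathbb E|u^\top y_t|\quad\text{for all }t, \tag{8}$$

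then update (1) has $\mathbb ER(T)\ge c\|\beta_*\|\min\{T\sqrt{\lambda_d},L\}$.

Put $S=\sum_{t<T}\eta_t\mathbb E|u^\top y_t|$. If $S\le\|\beta_*\|/2$, then $\mathbb E|u^\top e_t|\ge\|\beta_*\|/2$ for all $t\le T$, so $\mathbb E\|e_t\|_\Sigma\ge\sqrt{\lambda_d}\|\beta_*\|/2$. Otherwise,

$$2\sum_{t\le T}\mathbb E\|e_t\|_\Sigma\ge\sum_{t<T}\mathbb E\|e_{t+1}-e_t\|_\Sigma\ge LS\ge L\|\beta_*\|/2 .$$

It remains to prove (8) with $L=c/\sqrt{\mathrm{tr}\,\Sigma}$. Let $X$ have rows $x_1^\top,\dots,x_t^\top$. Multiplying $X$ on the left by an orthogonal matrix preserves its law and leaves $H_t$ unchanged. So $y_t$ is distributed as $H_t^{-1}X^\top o$, where $o$ is an independent uniform unit vector in $\mathbb R^t$. With $c_t=\mathbb E|o_1|$, every $v$ therefore satisfies

$$\mathbb E|v^\top y_t|=c_t\,\mathbb E\sqrt{v^\top G_tH_t^{-2}v}.$$

Since $G_tH_t^{-2}$ is dominated by both $I$ and $G_t/\delta^2$, we get $\mathbb E|u^\top y_t|\le c_t\min\{1,\sqrt t/\delta\}$.

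For the other side, let $z=X^\top Xu_1/\|Xu_1\|$, so that $G_t\succeq zz^\top$. Then

$$G_tH_t^{-2}\succeq\frac12G_t(\delta^2I+G_t)^{-1}\succeq\frac{zz^\top}{2(\delta^2+\|z\|^2)} .$$

Here $(u_1^\top z)^2\sim\chi_t^2$, and the coordinates $u_i^\top z\sim\mathcal N(0,\lambda_i)$, $i>1$, are independent of it. By the Paley–Zygmund and Markov inequalities, with probability at least $1/24$ we have $(u_1^\top z)^2\ge t/2$ and $\sum_{i>1}(u_i^\top z)^2\le2\,\mathrm{tr}\,\Sigma$. Hence

$$\mathbb E\|y_t\|_\Sigma\ge\mathbb E|u_1^\top y_t|\ge\frac{c\,c_t}{\sqrt{\mathrm{tr}\,\Sigma}}\min\{1,\sqrt t/\delta\},$$

which proves (8). The last claim follows with $\beta_*=u_d/\sqrt{\lambda_d}$. □

### 4.3 Proof of Theorem 2

Take $\beta_*=u_d/\sqrt{\lambda_d}$, so that $\|\beta_*\|=\sqrt\kappa$.

*Update (1).* Since $\mathrm{tr}\,A_t+\Delta_t\le\mathrm{tr}\,G_t$, both matrices satisfy $\delta I\preceq H_t\preceq(\delta+\sqrt{\mathrm{tr}\,G_t})I$. Also, $H_t^2$ dominates $\delta^2I+G_t$ or $\delta^2I+\mathrm{diag}(G_t)$. Exchangeability of $x_1,\dots,x_t$ then gives $\mathbb E\|y_t\|^2\le d/t$. Thus

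$$\mathbb E\|y_t\|\le\min\Big\{\sqrt{\frac dt},\frac{\sqrt{\mathrm{tr}\,\Sigma}}\delta\Big\}\le\frac{2\sqrt{d\,\mathrm{tr}\,\Sigma}}{\delta+\sqrt{t\,\mathrm{tr}\,\Sigma}} .$$

With probability at least $1/24$, we have $\|x_t\|^2\ge\mathrm{tr}\,\Sigma/2$, $\mathrm{tr}\,G_t\le48t\,\mathrm{tr}\,\Sigma$ and $\|x_t\|^2_{\Sigma^{-1}}\le48d$. On that event,

$$\|y_t\|_\Sigma\ge\frac{x_t^\top H_t^{-1}x_t}{\|x_t\|_{\Sigma^{-1}}}\ge\frac{c\,\mathrm{tr}\,\Sigma}{\sqrt d\,(\delta+\sqrt{t\,\mathrm{tr}\,\Sigma})}.$$

So (8) holds with $L=c/d$.

*Update (2).* The full matrix is the case $A_s=G_s$, $\Delta_s=0$ of (3). Fix $t$ and let $Y=\sum_{j\le t}\|x_j\|^2_{\Sigma^{-1}}$. With probability at least $1/4$, both $|u_1^\top x_t|\ge1/2$ and $Y\le4td$. Then $|u_1^\top\bar g_s|\ge1/4$ for some $s\in\{t-1,t\}$.

Let $z=H_s^{-1}\bar g_s$. The square of $H_s-(\delta+\sqrt{\Delta_s})I$ is dominated by $A_s\preceq Y\Sigma$, and $\Delta_s\le Y$. Hence

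$$1/4\le|u_1^\top H_sz|\le(\delta+2\sqrt Y)\|z\|_\Sigma .$$

Since $\bar g_s\bar g_s^\top\preceq tG_s$, we also have $\|z\|\le\sqrt t\min\{1,\sqrt Y/\delta\}$. Together these give $\|\beta_{s+1}\|\le24t\sqrt d\,\|\beta_{s+1}\|_\Sigma$.

If $\|e_{s+1}\|_\Sigma\le1/2$, then $\|\beta_{s+1}\|\ge\sqrt\kappa/2$ and $\|\beta_{s+1}\|_\Sigma\le3/2$, which forces $t\ge\sqrt{\kappa/d}/72$. For all smaller $t$, therefore, $\mathbb E\|e_t\|_\Sigma+\mathbb E\|e_{t+1}\|_\Sigma\ge1/8$. Summing over $t$ and using $\|e_1\|_\Sigma=1$ proves the claim. □

### 4.4 Proof of Theorem 3

For a large constant $K$, set

$$M=Kk^2\ell^4\sum_{i\le k}\sqrt{\frac{\lambda_i}{\lambda_k}}+\frac{\bar\lambda_k}{\lambda_d},\qquad n=\lceil K\ell^3M\rceil,\qquad q=Kk^2\ell^4\sqrt{\frac n{\lambda_k}},\qquad\delta=\frac{q\lambda_d}2 .$$

Note that $M\ge d$. We apply Lemma 4 with $V_t=\|e_t\|^2_{H_{t-1}}$, $w_t=e_t$, $a=\sqrt{2/\pi}$ and $b=C\ell M/q$. Then $m_t=a\|e_t\|_\Sigma$. The constants $C$ below do not depend on $K$.

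*The sketch.* Let $n\le s\le2n$ and $\mu=n\lambda_k/4$. Lemmas 1 and 2 give $\Delta_s\le s\lambda_k/4\le2\mu$. So $A_s$ has exactly $k$ nonzero eigenvalues, all at least $\mu$, and

$$A_s\preceq4n\Sigma,\qquad A_s+3\mu I\succeq\frac n4(\Sigma+\lambda_kI),\qquad A_s^\dagger\preceq\frac{16}n(\Sigma+\lambda_kI)^{-1}. \tag{9}$$

In particular, $H_s\preceq\delta I+A_s/\sqrt\mu\preceq q\Sigma$.

Let $Z_s$ project onto $\ker A_s$, and let $\Pi$ project onto $\mathrm{span}\{u_1,\dots,u_k\}$. For $z\in\ker A_s$,

$$\frac s4\|\Pi z\|_\Sigma^2\le\|\Pi z\|_{A_s}^2=\|z-\Pi z\|_{A_s}^2\le2s\|z-\Pi z\|_\Sigma^2 .$$

Summing over an orthonormal basis of the kernel gives $\mathrm{tr}(Z_s\Sigma)\le9\bar\lambda_k$. By $Z_tB_tZ_t\preceq\sigma_tI$, the Courant–Fischer theorem and Lemma 2,

$$\|Z_tx_t\|^2\le\sigma_t\le\|Z_{t-1}x_t\|^2\le C\ell\bar\lambda_k . \tag{10}$$

Now $H_s^{-1}\preceq Z_s/\delta+(A_s^\dagger)^{1/2}$. With (9) and (10), this yields $x_t^\top H_t^{-1}x_t\le b$ and $\mathrm{tr}(\Sigma H_{t-1}^{-1})\le b$. The latter implies $\|e_t\|_\Sigma^2\le bV_t$, so (A) holds.

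*The change of metric.* Expanding (1) gives

$$V_{t+1}=V_t+W-2\eta_te_t^\top g_t+\eta_t^2x_t^\top H_t^{-1}x_t,\qquad W=e_t^\top(A_t^{1/2}-A_{t-1}^{1/2})e_t .$$

For (B), it suffices to show $W\le\eta_tm_t$, and we may assume $W>0$.

Abbreviate $A=A_{t-1}$, $A'=A_t$, $x=x_t$ and $e=e_t$. Define the seminorm $\|z\|_\sharp^2=(x^\top z)^2+z^\top(B_t-A')z$, so that

$$|z'^\top(A'-A)z|\le\|z'\|_\sharp\|z\|_\sharp .$$

Let $\omega=C\sqrt{k\ell/n}$. We have $B_t-A'\pre\!\!\!\!\phantom{}\preceq\sigma_tI$ and $\sigma_t/\mu\le C\ell/n$. With (9), this gives $\|p\|_\sharp\le\omega\|p\|_A$ on the range of $A$, and $\|p'\|_\sharp\le\omega\|p'\|_{A'}$ on the range of $A'$.

Decompose $e=p+z=p'+z'$ into the range and kernel components for $A$ and for $A'$. By (9), $\|p\|_A,\|p'\|_{A'}\le2\sqrt n\|e\|_\Sigma$ and $\|z\|_\Sigma\le C\|e\|_\Sigma$. The vector $z$ is predictable and $z^\top(B_t-A')z\le(x^\top z)^2$, so $\|z\|_\sharp\le C\sqrt\ell\|e\|_\Sigma$.

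Put $p_s=e^{-sA^{1/2}}p$ and $p'_s=e^{-sA'^{1/2}}p'$. Since $z'=z+p-p'$, each of $z,z',p_s,p'_s$ has $\sharp$-seminorm at most $C\sqrt{k\ell}\|e\|_\Sigma$. Moreover, $z'^\top(A'-A)z=0$. Both parts of Lemma 3 now give

$$\begin{aligned}W&=\int_0^\infty(z'+p'_s)^\top(A'-A)(z+p_s)\,ds\\&\le C\sqrt{k\ell}\,\|e\|_\Sigma\,\omega\int_0^\infty\big(\|p_s\|_A+\|p'_s\|_{A'}\big)ds\\&\le\frac{Ck\ell^2}{\sqrt n}\|e\|_\Sigma\big(\|p\|+\|p'\|\big).\end{aligned}$$

Both $\|p\|^2$ and $\|p'\|^2$ are at most $(V_t+W)/\sqrt\mu$. By the choice of $q$,

$$W^2\le\frac{Cq\|e\|_\Sigma^2}{Kn^2}\,(V_t+W).$$

The fraction is at most $V_t$, because $\|e\|_\Sigma^2\le bV_t$ and $qb\le n$. Hence $W\le2V_t$. Substituting this back, with $V_t\le4qr_t^2$ and $\eta\ge q/n$, we obtain

$$W\le\frac{Cqr_t\|e\|_\Sigma}{n\sqrt K}\le\eta_tm_t .$$

Lemma 4 gives $\mathcal R(T)=O(n)$. □

### 4.5 Proof of Theorem 4

Without a gap, we cannot locate the boundary between stored and forgotten directions. We therefore use a fixed metric $Q$ that is exactly proportional to $\Sigma$ on a wide band around this boundary.

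Let $\rho=\lambda_{2\tau}$. For a large constant $K$, set

$$J=\frac{K\ell^2\rho}{\lambda_d},\qquad M=\frac{\mathrm{tr}\,\Sigma^{1/2}}{\sqrt\rho}+K\ell^2\tau J^3,\qquad n=\lceil K\ell^3M\rceil,$$

$$q=\sqrt{n/\rho},\qquad\delta=q\rho/J,\qquad\theta=K\ell^2J\rho\le J^2\rho .$$

The assumption on the spectrum gives $\mathrm{tr}(\Sigma(\Sigma+\rho I)^{-1})\le C\tau$ and $d\le\tau J$. Hence

$$n\ge K^2\ell^5\tau J^3\ge K^2\ell^5dJ^2. \tag{11}$$

Let $\Pi$ project onto the eigenvectors with $\lambda_i\ge\theta$, and define

$$Q^{-1}=\Pi(n\Sigma)^{-1/2}+(q\Sigma)^{-1}.$$

Fix $n<t\le2n+1$, and abbreviate $A=A_{t-1}$, $x=x_t$ and $e=e_t$. Introduce the predictable quantities

$$\hat H=\delta I+A^{1/2},\qquad v=Qe,\qquad w=\hat H^{-1}v,\qquad D=\frac{\|\Pi v\|^2}n+\frac{w^\top\hat Hw}q .$$

We apply Lemma 4 with $V_t=e^\top Qe\le q\|e\|_\Sigma^2$, $w_t=w$ and $b=C\ell M/q$. Again, the constants $C$ do not depend on $K$.

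*Step 1: Bounds on the preconditioner.* Lemmas 1 and 2 give

$$A\preceq4n\Sigma,\qquad n(\Sigma+\rho I)\preceq C(A+n\rho I). \tag{12}$$

Split any vector as $z=z_1+z_2$, with $z_1\in\mathcal L$ and $z_2\perp\mathcal L$. By Lemma 5 and (11),

$$z^\top Az\le C\ell\sqrt{dn}\,\|z_1\|_\Sigma^2+8n\|z_2\|_\Sigma^2\le C(n/\rho)\|\Sigma z\|^2 .$$

Taking square roots gives $\hat H\preceq Cq\Sigma$. This is the only place where forgetting is used. Since $\Sigma^{1/2}e=\Pi v/\sqrt n+\Sigma^{-1/2}v/q$, it follows that

$$\|e\|_\Sigma^2\le CD. \tag{13}$$

By (12), $\|(I-\Pi)\hat H(I-\Pi)\|\le3\sqrt{n\theta}\le3Jn/q$. Hence $\|(I-\Pi)v\|^2\le(3Jn/q)\,w^\top\hat Hw$. Also, $n\rho\|w\|^2\le(Jn/q)\,w^\top\hat Hw$. Therefore

$$\|w\|^2_{A+n\rho I}\le\|v\|^2+n\rho\|w\|^2\le4nJD .$$

With (12), every symmetric contraction $E$ that commutes with $A$ satisfies

$$\|Ew\|_\Sigma\le C\sqrt{JD}. \tag{14}$$

*Step 2: The drift.* Let $\Lambda=((t-1)\Sigma)^{1/2}$, and write $\Lambda^2-A=\Lambda\mathcal E\Lambda$, where

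$$\mathcal E=(I-\Lambda^{-1}G_{t-1}\Lambda^{-1})+\Lambda^{-1}(G_{t-1}-A)\Lambda^{-1}.$$

The matrix $G_{t-1}-A$ is positive semidefinite and is dominated by both $Cn\rho I$ and $2\Lambda^2$. Factoring it through its square root, and using Lemma 2 and (11), we get

$$\|\Pi\mathcal E\|\le C\sqrt{d\ell/n}+C\sqrt{\rho/\theta}\le\frac C{\ell\sqrt{KJ}} .$$

Put $\xi=\Pi(\Lambda-A^{1/2})w$. Since $\Pi$ commutes with $\Lambda$, Lemma 3 and (14) yield

$$\|\xi\|\le\|\Pi\mathcal E\|\int_0^\infty\|\Lambda e^{-s\Lambda}\|\,\|\Lambda e^{-sA^{1/2}}w\|\,ds\le C\sqrt{nD/K}.$$

Let $z=\Pi\Lambda w$, so that $\Pi v=z+\delta\Pi w-\xi$. We have $z^\top\Pi w\ge0$ and $\|\delta\Pi w\|\le\|z\|$. Thus

$$z^\top\Pi v\ge\tfrac12\|z\|^2-\tfrac12\|\xi\|^2\ge\tfrac1{16}\|\Pi v\|^2-\|\xi\|^2 .$$

For large $K$, it follows that

$$w^\top\Sigma e=\frac{z^\top\Pi v}{\sqrt{n(t-1)}}+\frac{w^\top\hat Hw}q\ge\frac D{32}.$$

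For Gaussian features, $m_t=\sqrt{2/\pi}\,w^\top\Sigma e/\|e\|_\Sigma$, and $m_t=0$ if $e=0$. By (13),

$$m_t\ge c\sqrt D\ge a\|e\|_\Sigma, \tag{15}$$

where $a>0$ depends only on $\Gamma$.

*Step 3: The size of a step.* Let $H$ be either $\hat H$ or $H_t=\delta I+(A+xx^\top)^{1/2}$, and let $y=H^{-1}x$. In both cases, $H\succeq\hat H$ and $H^2\succeq A+\delta^2I$. Since $n\rho=J^2\delta^2$, (12) gives

$$\|y\|^2\le(CJ^2/n)\,x^\top(\Sigma+\rho I)^{-1}x. \tag{16}$$

Considering $\mu\ge n\rho$ and $0\le\mu<n\rho$ separately shows that

$$\frac1{\delta+\sqrt\mu}\le\frac2{\sqrt{\mu+n\rho}}+\frac{2J\sqrt{n\rho}}{\mu+n\rho}.$$

So $\hat H^{-1}\preceq C(n\Sigma)^{-1/2}+(CJ/q)(\Sigma+\rho I)^{-1}$. Moreover, $Q\preceq(n\Sigma)^{1/2}+q\theta I\preceq C(H+q\theta I)$. Combining these bounds gives $\|y\|_Q^2\le x^\top\Omega x$ for every $x$, where

$$\Omega=C(n\Sigma)^{-1/2}+(CK\ell^2J^3/q)(\Sigma+\rho I)^{-1},\qquad\mathrm{tr}(\Sigma\Omega)\le CM/q .$$

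For $H=H_t$, Lemma 2 gives $\|H_t^{-1}x\|_Q^2\le b$. For $H=\hat H$, we have $(w^\top x)^2\le V_t\,x^\top\Omega x$, and taking the expectation over $x$ gives $\|w\|_\Sigma^2\le bV_t$. With (15), this proves (A).

*Step 4: Dependence of $H_t$ on the current feature.* Let $N=A+\rho I$ and $N'=N+xx^\top$. The matrix $H_t-\hat H$ differs from $N'^{1/2}-N^{1/2}$ by at most $2\sqrt\rho$ in norm.

For $t\le2n$, the spectrum of $N'^{1/2}$ lies in $[\sqrt\rho,\sqrt{5n}]$, and $\|N'^{-1/2}x\|\le1$. Let $\phi$ be the function of Lemma 3 for this interval. Then

$$\|(H_t-\hat H)w\|\le2\sqrt\rho\,\|w\|+\int_0^\infty\phi(s)\,|x^\top e^{-sN^{1/2}}w|\,ds .$$

The first term is at most $2\sqrt{JD}$. By (14) and Minkowski's inequality, the integral has conditional sub-Gaussian norm at most $C\ell\sqrt{JD}$. Using also (16), (11) and (15), we obtain w.h.p.

$$\|(H_t-\hat H)w\|\,\|H_t^{-1}x\|\le C\ell^2\sqrt{\frac{\tau J^3D}n}\le\frac{m_t}2 .$$

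Finally,

$$\begin{aligned}V_{t+1}&=V_t-2\eta_tv^\top H_t^{-1}g_t+\eta_t^2\|H_t^{-1}x\|_Q^2,\\v^\top H_t^{-1}g_t&=w^\top g_t-w^\top(H_t-\hat H)H_t^{-1}g_t .\end{aligned}$$

So (B) holds, and Lemma 4 gives $\mathcal R(T)=O(n)$.

For ADA-FULL, repeat the proof with $A_t=G_t$, $\Delta_t=0$, $\rho=\lambda_d$, and $d$ in place of $\tau$. Then $\mathcal L=\{0\}$, so Lemma 5 is not needed, and the other consequences of the spectral assumption hold trivially. Since $d\le\mathrm{tr}\,\Sigma^{1/2}/\sqrt{\lambda_d}$, the stated bound follows. □

## 5 Conclusion

For noiseless Gaussian regression, the mass that frequent directions discards can make adaptive learning faster. ADA-FD improves polynomially on every tuning of ADA-FULL for each sufficiently ill-conditioned covariance in a fixed dimension, and it is nearly optimal for spiked covariances. Adding the discarded mass back removes these gains. On power-law spectra, ADA-FFD gives a polynomial improvement exactly when $\alpha>2$. The optimal exponents, constant step sizes and noisy labels remain open.
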